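# Pricing the Zoo: A Neyman–Pearson Lemma for Distribution-Free Conditional False-Accept Control

Claude

*Autonomous unpublished manuscript*

## Abstract

A verifier is calibrated once, on $m$ identities. Its operator wants the false-accept rate (FAR) of that deployment to be at most $\alpha$ with confidence $1-\delta$, whatever the population. We determine the best true-accept rate that such a rule can reach, for every population and every genuine-trial density. It is the value of a Neyman–Pearson problem in which the FAR is replaced by an explicit convex cost of the per-unit impostor rates.

Write $\varepsilon=\log(1/\delta)/m$. Our upper bound covers all rules, including those designed with knowledge of the population. A transductive rule, valid in finite samples under every i.i.d. law, attains it as $\delta\to0$ throughout the range $\alpha\gg\varepsilon^2$. For $\alpha\ll\varepsilon^2$ no rule has power. At levels $\alpha\le1/m$ the two bounds differ only by a factor $1+o(1)$ in $\varepsilon$ and a shift in level of order $\varepsilon^2+\sqrt{\alpha\log(1/\delta)}/m$, and both terms of the shift are necessary. The optimal verifier subtracts from the likelihood ratio one explicit hub penalty for each side of the trial.

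## 1 Introduction

Verification systems compare two embeddings and accept when the score is high. Their tolerated FAR is often far below $1/m$, so calibration must use all $\binom m2$ impostor pairs. These pairs are dependent, and a few "hub" identities can produce most of the false accepts. Khazem (2026) showed that hubs prevent a calibration-only threshold from guaranteeing such levels, and proposed COVE, which reaches level $2/m^2$ by also comparing the trial's units with the calibration set. COVE controls the FAR on average over calibration sets, and that paper leaves control for the calibration set actually drawn as an open problem. We give such a guarantee, and we determine how much any method must pay for it on a given population.

Let a verifier $\phi$ have false-accept rate $\theta$, and let $h(x)$ be the rate at which it accepts the unit $x$ against a random impostor. Its price is

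$$
R_\varepsilon(\phi)=\theta+2\inf_{\nu>0}\nu\Big\{\varepsilon+\mathbb E\,\chi\big(h(U)/\nu\big)\Big\},\qquad \chi(z)=-\log(1-z)-z. \tag{1}
$$

We prove three things about this cost.

(i) No conditionally valid rule is more powerful than the best verifier of cost about $\alpha$ (Theorem 1).

(ii) An empirical version of (1) gives finite-sample conditional FAR control for any score (Theorem 2). It attains the bound in (i) on every population (Theorem 3), and it needs the smallest possible safety margin for any given verifier (Corollary 2).

(iii) The optimal verifier is a symmetric hub normalization of the likelihood ratio (Proposition 1).

## 2 Related work

**Conformal inference.** Calibration-conditional guarantees are standard for independent scores (Vovk, 2012; Tong et al., 2018). Applied to disjoint pairs, they accept nothing below a level of order $\varepsilon$. Rank arguments for pair arrays give marginal guarantees (Lunde et al., 2026; Khazem, 2026). Under marginal validity, optimality of likelihood-ratio ranks goes back to Lehmann and Stein (1949); see Tibshirani et al. (2026). We use their notion of optimality, which asks for validity under all laws and power under one. We know of no earlier result of this kind for conditional control over pairs.

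**Biometric error rates and U-statistics.** Bootstrap, normal and jackknife empirical-likelihood intervals account for shared identities asymptotically (Bolle et al., 2004; Fogliato et al., 2024; Jing et al., 2009). The statistic in Section 5 resembles the last of these. Empirical Bernstein bounds for U-statistics have an additive term of order $\varepsilon$ (Peel et al., 2010). The sharper inequalities of Giné et al. (2000) involve unknown population quantities. Our validity proof uses the betting martingale for bounded variables (Fan et al., 2015; Waudby-Smith and Ramdas, 2024).

**Robust testing.** Least favourable laws are classical (Huber and Strassen, 1973). Van Parys et al. (2021) showed that a reverse relative-entropy ball is optimal for linear functionals at a fixed error exponent, and Lemma 1 is a variant of the dual formula of Honda and Takemura (2010). Theorem 1 follows these ideas. The main work is attainment, because the FAR is quadratic in the law, may be as small as order $\varepsilon^2$, and can be dominated by hubs that calibration never sees.

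**Score normalization.** CSLS subtracts one hubness term from each side of a score (Conneau et al., 2018). Inuma et al. (2009) limit each probe's impostor rate when that rate is known. Our rule includes an empirical form of their limit.

## 3 Setting

A *unit* is one image of one identity and lies in a measurable space $\mathcal X$.

**Assumption 1 (i.i.d. identities).** The calibration units $U_1,\dots,U_m$, with $m\ge2$, and the two units of an impostor trial are independent draws from a law $Q$.

Genuine trials are independent of calibration. Their law $P$ has a symmetric density $\ell$ with respect to $Q^2=Q\otimes Q$. The marginals of $P$ need not equal $Q$, since genuine traffic may favour some identities. We write $Qf$ for $\int f\,dQ$.

A *verifier* is a symmetric measurable function $\phi:\mathcal X^2\to[0,1]$, giving the probability of accepting a trial. The *impostor rate* and the *load* of a unit $x$ are

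$$
h_\phi(x)=\int\phi(x,y)\,Q(dy),\qquad d_\phi(x)=\sum_{i=1}^m\phi(x,U_i).
$$

A *rule* maps the calibration units and independent randomization to a verifier $\psi$, in a jointly measurable way. This includes transductive rules. We set $\mathrm{FAR}=Q^2\psi$ and $\mathrm{TAR}=P\psi$, both random through calibration. For $\alpha,\delta\in(0,1)$, a rule is *valid* if

$$
\mathbb P_Q(\mathrm{FAR}>\alpha)\le\delta\quad\text{for every law }Q.
$$

Throughout,

$$
L=\log\frac1\delta,\quad \varepsilon=\frac Lm,\quad N=\binom m2,\quad k=\alpha N,\quad \Delta=\varepsilon^2+\frac{\sqrt{\alpha L}}m,\quad r=\delta e^{-\sqrt{k/L}}.
$$

The second term of $\Delta$ is the order of the margin one would pay with $N$ independent pairs.

## 4 What any conditional rule can achieve

**Definition 1 (cost and value).** Put $\chi(z)=\infty$ for $z\ge1$. The *cost* $R_\varepsilon(\phi)$ is given by (1) with $\theta=Q^2\phi$ and $h=h_\phi$. The *margin* is $M_\varepsilon(\phi)=R_\varepsilon(\phi)-Q^2\phi$. The *value* of $(Q,P)$ is

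$$
V(\alpha,\varepsilon)=\sup\{P\phi:R_\varepsilon(\phi)\le\alpha\},
$$

with $V=0$ for $\alpha\le0$.

Let $\kappa=\operatorname{Var}h(U)/\theta^2$ be the zoo index of Khazem (2026), and let $\rho=\operatorname{ess\,sup}h$. Since $z^2/2\le\chi(z)\le z^2/(2(1-z))$ on $[0,1)$,

$$
\max\Big\{\theta\sqrt{8(1+\kappa)\varepsilon},\ 2\rho\varepsilon\Big\}\ \le\ M_\varepsilon(\phi)\ \le\ \theta\sqrt{8(1+\kappa)\varepsilon}+2\rho\varepsilon. \tag{2}
$$

The margin therefore joins two effects that appear separately in that paper. For large $\kappa$, the first term is $\sqrt{2L}$ times the zoo part of the standard error. The second is the level $2\rho\log(1/\delta)/m$ of its hub lower bound. There $\rho$ refers to the worst hub that could exist, whereas here it refers only to the actual population.

**Theorem 1 (all rules).** For every valid rule, every $(Q,P)$ and every $\eta\in(0,1)$, with probability at least $1-2\delta^{\eta^2/16}$,

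$$
\mathrm{TAR}\le V\big(\alpha e^{\sqrt{8\varepsilon}},\,(1-\eta)\varepsilon\big).
$$

*Proof idea.* The cost is a supremum of reweighted false-accept rates, and a minimax argument selects a single reweighting of the population. With $m$ identities that population cannot be excluded at confidence $1-\delta$, so the rule must also respect the level there (Appendix A.1). □

## 5 A finite-sample conditional test

Fix $\eta\in(0,1/4]$, put $L'=\log(4/\delta)$, and choose a load scale

$$
b\ \ge\ b_0:=20\eta^{-4}\big(L'+\log(k+1)\big).
$$

Let $\chi_\eta$ equal $\chi$ on $[0,1-\eta]$ and follow its tangent line beyond. For a verifier $\phi$, let $d_i=\sum_{j\ne i}\phi(U_i,U_j)$ and

$$
X=\frac12\sum_id_i,\qquad H=\sum_i\chi_\eta(d_i/b),\qquad T=X+(1+3\eta)\,b\,(L'+H).
$$

Here $X$ counts the accepted calibration pairs, and $T/N$ is an empirical version of (1) at $\nu\approx b/m$. We say that $\phi$ *passes* if

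$$
T\le k\quad\text{and}\quad H\le4L'.
$$

If $\phi$ passes, so does every smaller verifier.

Fix verifiers $0=\phi_0\le\phi_1\le\dots\le\phi_n$ independently of calibration, with $n$ arbitrary. Define

$$
\psi_J(x,y)=\sum_{j=1}^J(\phi_j-\phi_{j-1})(x,y)\,\mathbf 1\big\{d_{\phi_j}(x)\vee d_{\phi_j}(y)\le(1-3\eta)b\big\}. \tag{3}
$$

The rule outputs $\psi_{\hat J}$, where $\hat J$ is the largest passing index, or $0$ if there is none.

**Theorem 2 (finite-sample validity).** Under Assumption 1, the rule (3) satisfies $\mathbb P_Q(\mathrm{FAR}>\alpha)\le\delta$ for every $Q,m,\alpha$ and $\delta$.

*Proof sketch.* The load check lets us replace the rule, up to a negligible error, by a nonrandom verifier with impostor rates below $b/m$. For that verifier, betting on the Doob martingale of $X$ gives a bound of the form (1), stated in terms of unobserved conditional loads. A second martingale replaces these by the observed loads (Appendix A.2). □

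### 5.1 Algorithm and cost

For a symmetric score $g$ with finitely many values, such as a quantized cosine, let the $\phi_j$ be all the threshold verifiers $\mathbf 1\{g\ge\tau\}$.

**Algorithm 1.**

1. At calibration, find the lowest passing threshold $\hat\tau$. If there is none, reject all trials.
2. For a trial $(x,y)$, compute $s=g(x,y)$.
3. Accept iff $s\ge\hat\tau$ and both $\#\{i:g(x,U_i)\ge s\}$ and $\#\{i:g(y,U_i)\ge s\}$ are at most $(1-3\eta)b$.

Adding a pair changes two loads, so step 1 takes $O(m^2\log m)$ operations once the scores are known. A trial uses the same $2m$ cross scores as COVE.

The scale $b$ may be selected from the data by dividing $\delta$ evenly over a geometric grid of ratio $1+\eta$ in $[1,k]$. This adds $\log\log k+O_\eta(1)$ to $L$.

### 5.2 The optimal normalization

**Proposition 1 (form of the optimum).** For $\alpha>0$ the value $V(\alpha,\varepsilon)$ is attained. For every maximizer $\phi^\star$, with $h=h_{\phi^\star}$, there are $\tau\ge0$ and $\nu>0$ such that $h<\nu$ almost everywhere and, almost everywhere, $\phi^\star(x,y)=1$ if

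$$
\ell(x,y)-\tau\frac{h(x)}{\nu-h(x)}-\tau\frac{h(y)}{\nu-h(y)}\ >\ \tau, \tag{4}
$$

while $\phi^\star(x,y)=0$ under the reverse strict inequality.

The score in (4) has the additive form of CSLS. Its penalty is negligible when $h\ll\nu$ and diverges as $h$ approaches $\nu$.

## 6 Power and the price of the zoo

The test passes any verifier whose cost is slightly below $\alpha$, and its load check then almost never intervenes.

**Proposition 2 (power).** Let $\eta\le1/100$ and $L\ge\eta^{-4}$, and suppose that

$$
R_{(1+60\eta)\varepsilon}(\phi)\le\alpha-130\eta^{-4}\Delta .
$$

There is $b^\star\ge b_0$ such that, for every $b\in[b^\star,(1+\eta)b^\star]$:

(a) $\phi$ passes with probability at least $1-30/(\eta^4L)$;

(b) $\mathbb P\big(d_\phi(x)>(1-3\eta)b\big)\le r^2/2$ for $Q$-almost every $x$.

Applying this to the verifier (4) gives the main result.

**Theorem 3 (Neyman–Pearson lemma).** For every $\gamma\in(0,1)$ there are constants $L_0$ and $C$ such that the following holds for all $L\ge L_0$ and all $m,\alpha,Q,P$.

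(a) Every valid rule satisfies, with probability at least $1-\gamma$,

$$
\mathrm{TAR}\le V\big(\alpha e^{\sqrt{8\varepsilon}},(1-\gamma)\varepsilon\big).
$$

(b) The rule (3), run on a suitable verifier of the form (4), is valid under all laws and satisfies, with probability at least $1-\gamma$,

$$
\mathrm{TAR}\ge(1-r)\,V\big(\alpha-C\Delta,(1+\gamma)\varepsilon\big).
$$

The theorem needs no smoothness, dimension or moment condition. If $\alpha\le1/m$ and $\varepsilon\le1$, then $\alpha e^{\sqrt{8\varepsilon}}\le\alpha+16\Delta$, so both bounds are at level $\alpha\pm O(\Delta)$. The factor $1-r$ is no larger a loss, since $r\le2\Delta/\alpha$.

**Corollary 1 (power envelope).** If $\delta\to0$ and $\alpha/\varepsilon^2\to\infty$, then, uniformly in $(Q,P)$,

$$
\sup_{\text{valid rules}}\mathbb E\,\mathrm{TAR}=V(\alpha,\varepsilon)+o(1).
$$

*When hubs carry the genuine traffic.* Take disjoint sets with $Q(A)=\varepsilon$ and $Q(B)=\rho\gg\varepsilon$. Let $P$ be $Q^2$ conditioned on $(A\times B)\cup(B\times A)$, and let $\alpha=2\varepsilon\rho$. An oracle that knows $Q$ accepts every genuine trial. By Jensen's inequality, the verifier defining $V$ may be taken constant on the support of $P$ and zero elsewhere. Lemma 1 then gives $V\to1/(1+u)$, where $u>0$ solves $u-\log(1+u)=1$. As $\delta\to0$, the best valid rule accepts about $31.8\%$ of genuine trials.

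*When genuine traffic is uniform over identities.* Suppose both marginals of $P$ equal $Q$. Removing the units with $h>\alpha/\sqrt\varepsilon$ from the oracle verifier loses at most $2\sqrt\varepsilon$ in power, by Markov's inequality. By (2), the remaining margin is $O(\alpha\varepsilon^{1/4})$. Conditional control is then free to first order when $\alpha\gg\varepsilon^2$.

The results also determine the margin when it is much smaller than $\alpha$, because the factors $1\pm\gamma$ multiply $\varepsilon$ only. This holds for any score and needs no likelihood ratio. Say that a sequence of rules *reproduces* $\phi$ if there are events $G$ with $\mathbb P(G)\to1$ and $\mathbb E[\mathbf 1_G(\phi-\psi)_+]\le r\phi$ almost everywhere.

**Corollary 2 (the exact margin of any verifier).** Let $\delta\to0$ and $\varepsilon\to0$, with $Q$ and $\phi$ free to vary. Put $\theta=Q^2\phi$ and $M=M_\varepsilon(\phi)$, and suppose that

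$$
M\gg\varepsilon^2+\sqrt{\theta L}/m+\theta\sqrt\varepsilon .
$$

Let $\alpha=\theta+cM<1$ for a fixed $c>0$. If $c>1$, the rule (3) with suitable $\eta$ and $b$ reproduces $\phi$. If $c<1$, no valid rule does.

Finally, neither term of $\Delta$ can be dropped.

**Proposition 3 (the remainder is necessary).**

(a) Every valid rule has $\mathbb E\,\mathrm{TAR}\le\sqrt\delta+2\alpha/(1-e^{-\varepsilon/2})^2$ for every $(Q,P)$.

(b) Let $Q$ be uniform on an even number $1/\theta\ge m$ of points, and let $P$ be uniform on the diagonal. If $0<s\le1/2$ and $\alpha<\theta(1+s^2/2)$, every valid rule has

$$
\mathbb P(\mathrm{TAR}\ge1-s^2/8)\le(7m^2\theta s^4+\log2)/L .
$$

In the population of (b), $V=1$ already at level $\theta(1+\sqrt{8\varepsilon}+2\varepsilon)$, by (2). Part (a) with $L/m^2\ll\theta\ll\varepsilon^2$ shows that the term $\varepsilon^2$ is needed. Part (b), with $\varepsilon^2\ll\theta\ll1/m$ and $s^2$ a small multiple of $\sqrt{L/(m^2\theta)}$, shows that $\sqrt{\alpha L}/m$ is needed.

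## 7 Limitations

*Constants.* Theorem 2 holds at every $\delta$, but the exact constant in the margin is a statement about $\delta\to0$. At fixed $\delta$, Theorem 3(b) must be used with $\max(L,L_0)$, which multiplies the margin by a constant. Our numerical constants are far too large for present benchmarks, and we report no experiments.

*Working model.* As in the classical lemma, the optimal verifier depends on $(Q,P)$. A wrong model affects power but not validity. We do not analyse learning (4) from a cohort.

*Range.* We do not determine the envelope in the window $\alpha\asymp\varepsilon^2$. For $\alpha\gg1/m$, the margin is determined only up to $O(\alpha\sqrt\varepsilon)$.

*Sampling.* Assumption 1 is stronger than the exchangeability that COVE needs. It excludes population shift and targeted impostors.

## Appendix A: Proofs

We use three standard facts.

- **Minimax (Sion, 1958).** If $K$ is compact and convex, $\mathcal U$ is convex, and $F$ is affine and continuous in each variable, then $\min_K\sup_{\mathcal U}F=\sup_{\mathcal U}\min_KF$.
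- **Efron–Stein (Boucheron et al., 2013).** For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$th variable.
- **Bernstein (same source).** A sum of independent $[0,1]$ variables with mean at most $v$ exceeds $v+t$ with probability at most $\exp\{-t^2/(2v+2t/3)\}$.

### A.1 Theorem 1 (all rules)

Let $\mathcal U_\varepsilon$ be the convex set of bounded measurable $u\ge0$ with $Q(u-\log(1+u))\le\varepsilon$. Put $W_u(x,y)=1+u(x)+u(y)$.

**Lemma 1.** $R_\varepsilon(\phi)=\sup_{u\in\mathcal U_\varepsilon}Q^2(W_u\phi)$.

*Proof.* We have $Q^2(W_u\phi)=Q^2\phi+2Q(uh)$, and we may assume $Qh>0$. The point $u=0$ is strictly feasible, so Lagrange duality gives

$$
\sup_{u\in\mathcal U_\varepsilon}Q(uh)=\inf_{\nu\ge0}\Big\{\nu\varepsilon+\sup_{u\ge0\text{ bounded}}Q\big[uh-\nu(u-\log(1+u))\big]\Big\}.
$$

The inner supremum is infinite at $\nu=0$. For $z\ge0$ we have $\sup_{t\ge0}\{tz-t+\log(1+t)\}=\chi(z)$. Maximizing pointwise over $[0,n]$ and letting $n\to\infty$ shows that the inner supremum equals $\nu Q\chi(h/\nu)$ for $\nu>0$. □

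Verifiers form a weak\* compact convex subset of $L^\infty(Q^2)$. On it $\phi\mapsto P\phi$ is continuous, and $R_\varepsilon$ is lower semicontinuous and positively homogeneous by Lemma 1.

*Proof of Theorem 1.* Put $\alpha_1=\alpha e^{\sqrt{8\varepsilon}}$ and $\varepsilon_1=(1-\eta)\varepsilon$. It suffices to bound $\mathbb P(\mathrm{TAR}\ge v)$ for each $v>V(\alpha_1,\varepsilon_1)$ with $v\le1$.

The set $K=\{\phi:P\phi\ge v\}$ is compact and convex, and $\min_KR_{\varepsilon_1}>\alpha_1$. By the minimax theorem, some $u\in\mathcal U_{\varepsilon_1}$ satisfies $Q^2(W_u\phi)>\alpha_1$ for all $\phi\in K$.

Let $q=\log(1+u)\ge0$. Since $u-q\ge q^2/2$, we have $Qq^2\le2\varepsilon$. Hence

$$
1+Qu\le1+\sqrt{2\varepsilon}+\varepsilon\le e^{\sqrt{2\varepsilon}}.
$$

Define $dQ'=(1+u)\,dQ/(1+Qu)$. Because $(1+u(x))(1+u(y))\ge W_u(x,y)$, every $\phi\in K$ has $Q'^2\phi>\alpha$. Validity gives $\mathbb P_{Q'}(\psi\in K)\le\delta$.

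The log-likelihood ratio of $Q^m$ to $Q'^m$ is

$$
\Lambda=m\log(1+Qu)-\sum_iq(U_i)\le(1-\eta)L+\sum_i\big(Qq-q(U_i)\big).
$$

Using $e^{-t}\le1-t+t^2/2$ for $t\ge0$, the last sum has moment generating function at most $e^{\lambda^2L}$ under $Q$, for $\lambda\ge0$. It therefore exceeds $\eta L/2$ with probability at most $e^{-\eta^2L/16}$. Thus

$$
\mathbb P_Q(\psi\in K)\le e^{-\eta^2L/16}+e^{(1-\eta/2)L}\delta\le2\delta^{\eta^2/16}.\qquad\square
$$

### A.2 Theorem 2 (finite-sample validity)

Assume $k>1$, since otherwise nothing passes. The condition $b\ge b_0$ implies

$$
6ke^{-\eta^2b/2}\le\delta/4. \tag{5}
$$

**Lemma 2.** Let $f$ be a nonrandom verifier with $mh_f\le(1-\eta)b$ everywhere and $\mu:=NQ^2f=k-\frac12$. Then $f$ passes with probability at most $3\delta/4$.

*Proof.* Write $f_{ij}=f(U_i,U_j)$, and let $\mathbb E_i$ denote expectation given $U_1,\dots,U_i$. The quantities $d_i,X,H,T$ refer to $f$. Put

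$$
\tilde d_i=\mathbb E_id_i=\sum_{j<i}f_{ij}+(m-i)h_f(U_i).
$$

Since $X-d_i$ does not depend on $U_i$, the Doob decomposition of $X$ is

$$
X-\mu=\sum_i\big(\tilde d_i-\mathbb E_{i-1}\tilde d_i\big). \tag{6}
$$

*Step 1: overflow.* Let $\Omega=\sum_i\mathbb E_{i-1}(\tilde d_i-b)_+$. By Jensen's inequality,

$$
\mathbb E\Omega\le\sum_i\mathbb E(d_i-b)_+\le\sum_{i\ne j}\mathbb E\big[f_{ij}\mathbf 1\{d_i-f_{ij}>b-1\}\big].
$$

Given $U_i$ and $U_j$, the variable $d_i-f_{ij}$ is a sum of independent $[0,1]$ variables with mean at most $(1-\eta)b$. Markov's inequality for $(1-\eta)^{-(d_i-f_{ij})}$ bounds the conditional probability of the event by

$$
(1-\eta)^{b-1}e^{\eta b}\le\tfrac43e^{-\eta^2b/2}.
$$

So $\mathbb E\Omega\le3ke^{-\eta^2b/2}$. By (5), $\Omega\le\frac12$ except with probability $\delta/4$.

*Step 2: betting.* Put $\bar b=b/(1-\eta)$ and $z_i=(\tilde d_i\wedge b)/\bar b\in[0,1-\eta]$. Each factor of $\prod_i(1-z_i)e^{\mathbb E_{i-1}z_i}$ is positive and has conditional mean at most one. Hence, except with probability $e^{-L'}=\delta/4$,

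$$
\sum_i(\mathbb E_{i-1}z_i-z_i)\le L'+\sum_i\chi(z_i).
$$

With (6), this gives

$$
\mu\le X+\Omega+\bar b\Big(L'+\sum_i\chi(z_i)\Big). \tag{7}
$$

*Step 3: observed loads.* Define the initial segment $I=\{i:\sum_{l<i}\chi(z_l)\le5L'\}$ and the weights

$$
w_i=\mathbf 1\{i\in I\}\,\chi'(z_i)=\mathbf 1\{i\in I\}\frac{z_i}{1-z_i}\le\frac1\eta .
$$

Each $w_i$ is a function of $U_1,\dots,U_i$. If $w_i>\eta^2$, then

$$
\frac{w_i}{\chi(z_i)}\le\frac2{z_i(1-z_i)}=\frac{2(1+w_i)^2}{w_i}\le\frac3{\eta^2}.
$$

Treating the last index of $I$ separately, the weights above $\eta^2$ sum to at most $15L'/\eta^2+1/\eta\le\eta^2b$. Therefore

$$
Y_j:=\sum_{i<j}w_if_{ij}\le\eta^2b+\eta^2\tilde d_j .
$$

So $Y_j'=Y_j\wedge2\eta^2b$ satisfies $Y_j-Y_j'\le\eta^2(\tilde d_j-b)_+$.

With $\lambda=1/(\eta b)$, we have $e^{-\lambda t}\le1-(1-\eta)\lambda t$ for $0\le t\le2\eta^2b$. Thus $\exp\{\lambda\sum_j((1-\eta)\mathbb E_{j-1}Y_j'-Y_j')\}$ has mean at most one. Except with probability $\delta/4$,

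$$
\sum_jY_j\ge(1-\eta)\sum_j\mathbb E_{j-1}Y_j-\Omega-\eta bL'.
$$

Here $\sum_jY_j=\sum_iw_i\sum_{j>i}f_{ij}$ and $\sum_j\mathbb E_{j-1}Y_j=\sum_iw_i(m-i)h_f(U_i)$. Add $\sum_iw_i\sum_{j<i}f_{ij}$ to both sides and use $(1-\eta)\tilde d_i\ge bz_i$. This gives

$$
\sum_iw_i(d_i/b-z_i)\ge-\eta L'-\Omega/b.
$$

The function $\chi_\eta$ is nonnegative and lies above its tangent at each $z_i$, so

$$
H\ge\sum_{i\in I}\chi(z_i)-\eta L'-\Omega/b. \tag{8}
$$

*Step 4: conclusion.* Suppose that none of the three exceptional events occurs and that $H\le4L'$. Then (8) gives $\sum_{i\in I}\chi(z_i)\le5L'$, which forces $I=\{1,\dots,m\}$. Substitute (8) into (7) and use $(1+\eta)/(1-\eta)\le1+8\eta/3$:

$$
\mu\le X+\frac{1+\eta}{1-\eta}\,b(L'+H)+\frac73\Omega\le T-\frac{\eta bL'}3+\frac76\le T-1 .
$$

Hence $T>k$, and $f$ does not pass. □

*Proof of Theorem 2.* Put $c=(1-\eta)b-1/\eta>0$ and $\omega(t)=e^{-\eta(t-c)_+}$. Write $h_j=h_{\phi_j}$ and define the nonrandom verifiers

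$$
f_J(x,y)=\sum_{j=1}^J(\phi_j-\phi_{j-1})(x,y)\ \omega\big(m\,(h_j(x)\vee h_j(y))\big).
$$

They increase with $J$ and satisfy $f_J\le\phi_J$. Since $\omega$ is nonincreasing,

$$
mh_{f_J}(x)\le\sum_jm\big(h_j(x)-h_{j-1}(x)\big)\,\omega(mh_j(x))\le\int_0^\infty\omega=(1-\eta)b .
$$

Let $J$ be the largest index with $NQ^2f_J<k-\frac12$. If $J<n$, scale $f_{J+1}$ down so that it satisfies the hypothesis of Lemma 2. The scaled verifier passes whenever some $\phi_j$ with $j>J$ does. Hence $\hat J\le J$, and so $\psi_{\hat J}\le\psi_J$, except with probability $3\delta/4$.

It remains to compare $\psi_J$ with $f_J$. If $t=mh_j(x)>c$, Markov's inequality for $(1-\eta)^{d_{\phi_j}(x)}$ gives

$$
\mathbb P\big(d_{\phi_j}(x)\le(1-3\eta)b\big)\le(1-\eta)^{-(1-3\eta)b}e^{-\eta t}\le e^{-\eta(t-(1-2\eta)b)}=e^{1-\eta^2b}\,\omega(t).
$$

A term of (3) can exceed the corresponding term of $f_J$ only where $\omega<1$. There we apply this bound to the unit with the larger impostor rate, which yields

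$$
\mathbb E\,NQ^2(\psi_J-f_J)_+\le ke^{1-\eta^2b}.
$$

By (5), $NQ^2(\psi_J-f_J)_+\le\frac12$ except with probability $\delta/4$. Outside both exceptional events, $N\cdot\mathrm{FAR}\le k$. □

### A.3 Proposition 1 (form of the optimum)

A maximizer exists by compactness. Small constants are feasible, so $Q^2\phi^\star>0$.

For $\phi^\star$, the expression minimized in (1) is lower semicontinuous in $\nu$, is infinite for small $\nu$, and tends to infinity with $\nu$. It therefore has a minimizer $\nu>0$, and finiteness gives $h<\nu$ almost everywhere.

Fix this $\nu$ and put $F(\phi)=Q^2\phi+2\nu\{\varepsilon+Q\chi(h_\phi/\nu)\}$. Then $F$ is convex, $F(0)<F(\phi^\star)\le\alpha$, and $\phi^\star$ maximizes $P\phi$ subject to $F\le\alpha$. So, for some $\tau\ge0$, it maximizes $P\phi-\tau F(\phi)$ on $\{F<\infty\}$.

Let $A=\{h\le\nu-\zeta\}$ with $\zeta>0$, and let $\phi$ be any verifier. The perturbation $\phi^\star+t(\phi-\phi^\star)\mathbf 1_{A\times A}$ has finite $F$ for $0\le t<\zeta\wedge1$. Differentiating at $t=0$ gives

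$$
Q^2\big[(\ell-\tau W_u)(\phi-\phi^\star)\mathbf 1_{A\times A}\big]\le0,\qquad u=\chi'(h/\nu)=\frac h{\nu-h}.
$$

Take $\phi=\mathbf 1\{\ell>\tau W_u\}$. The integrand is then nonnegative, so it vanishes almost everywhere. Let $\zeta\downarrow0$. □

### A.4 Proposition 2 and Theorem 3 (attainment)

*Proof of Proposition 2.* Write $h=h_\phi$, $\theta=Q^2\phi\le\alpha$ and $\varepsilon'=(1+60\eta)\varepsilon\le1.6\varepsilon$. The hypothesis forces $\varepsilon\le\eta^2$, so $m\ge1+1/\eta$.

*Choice of scale.* Let $\nu$ minimize $\Gamma(\nu)=\nu\{\varepsilon'+Q\chi(h/\nu)\}$ over

$$
\nu\ge\nu_0:=40\eta^{-4}\big(L+\sqrt{k/L}\big)/m .
$$

Since $\nu\chi(h/\nu)$ is nonincreasing in $\nu$,

$$
\theta+2\Gamma(\nu)\le R_{\varepsilon'}(\phi)+2\varepsilon'\nu_0\le R_{\varepsilon'}(\phi)+128\eta^{-4}\Delta\le\alpha. \tag{9}
$$

Put $a=Q\chi(h/\nu)$. From $\Gamma(2\nu)\ge\Gamma(\nu)$ and $\chi(z/2)\le\chi(z)/4$ we get $a\le2\varepsilon'\le3.2\varepsilon$. In particular $h<\nu$ almost everywhere and $Qh^2\le6.4\varepsilon\nu^2$.

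Set $b^\star=m\nu/(1-4\eta)$. Then $b^\star\ge m\nu_0\ge b_0$, because $\log(k+1)\le\log L+\sqrt{k/L}$ and $\log(4L)\le L$.

*Mean and variance.* The function $\chi_\eta\le\chi$ is increasing and $\eta^{-1}$-Lipschitz, and its derivative is $\eta^{-2}$-Lipschitz. Given $U_i$, the load $d_i$ has mean $(m-1)h(U_i)$ and variance at most this mean. Taylor's formula gives

$$
\mathbb EH\le ma+\frac{k}{\eta^2b^2}\le ma+\eta L .
$$

Also,

$$
\sum_i\mathbb Ed_i^2\le m^3Qh^2+2k\le7Lb^2 .
$$

Deleting unit $i$ changes $X$ by $d_i$ and $H$ by at most $2d_i/(\eta b)$. By Efron–Stein, $\operatorname{Var}X\le7Lb^2$ and $\operatorname{Var}H\le28L/\eta^2$. By Chebyshev's inequality, except with probability $30/(\eta^4L)$,

$$
X\le N\theta+\eta bL,\qquad H\le ma+2\eta L\le4L'.
$$

*Passing.* On this event, since $L'\le(1+\eta)L$,

$$
\frac TN\le\theta+(1+3\eta)(1+4\eta)\frac{2b}{m-1}(\varepsilon+a)\le\theta+2\nu(1+14\eta)(\varepsilon+a).
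$$

The second step uses $(1+3\eta)(1+4\eta)(1+\eta)^2/(1-4\eta)\le1+14\eta$ for $\eta\le1/100$. As $14\eta(\varepsilon+a)\le60\eta\varepsilon$, the right side is at most $\theta+2\Gamma(\nu)$. By (9), $\phi$ passes, which proves (a).

For (b), the load $d_\phi(x)$ has mean at most $(1-4\eta)b$ for almost every $x$. Bernstein's inequality bounds the stated probability by $e^{-\eta^2b/2}\le r^{20/\eta^2}\le r^2/2$. □

*Proof of Theorem 3.* Part (a) is Theorem 1 with $\eta=\gamma$ and $L_0$ large.

For (b), take $\eta=\gamma/100$ and $C=130\eta^{-4}$. We may assume $\alpha>C\Delta$. Let $\phi$ attain $V(\alpha-C\Delta,(1+\gamma)\varepsilon)$, and run (3) with $b=b^\star$ on any chain containing $\phi$. The rule is valid by Theorem 2.

If $\phi$ passes, then $\psi\ge\phi$ outside the set $E$ of trials with $d_\phi(x)\vee d_\phi(y)>(1-3\eta)b$. Proposition 2(b) gives $\mathbb E\,P(\phi\mathbf 1_E)\le r^2P\phi$, so $P(\phi\mathbf 1_E)\le rP\phi$ except with probability $r$. The total failure probability is at most $30/(\eta^4L)+e^{-L}$, which is below $\gamma$ for large $L_0$. □

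### A.5 Corollaries 1 and 2

For $0<t\le1$, formula (1) gives $M_{t\varepsilon}\ge tM_\varepsilon$. Together with homogeneity of the cost, this yields

$$
V(t\alpha,\varepsilon)\ge tV(\alpha,\varepsilon),\qquad V(\alpha,\varepsilon/t)\ge tV(\alpha,\varepsilon).
$$

Under the hypotheses of Corollary 1, $\varepsilon\to0$ and $\Delta/\alpha\to0$. That corollary follows from Theorem 3 on letting $\gamma\downarrow0$.

In Corollary 2, the hypotheses give $\Delta+\alpha\sqrt\varepsilon=o(M)$. If $c>1$, choose $\eta\le1/100$ with $60\eta<c-1$. Proposition 2 eventually applies, and we take $G$ to be the event that $\phi$ passes.

Conversely, suppose a valid rule reproduces $\phi$. Fix $\eta\in(0,1)$ and $u\in\mathcal U_{(1-\eta)\varepsilon}$. The change of measure in A.1 shows that $Q^2(W_u\psi)\le\alpha e^{\sqrt{8\varepsilon}}$ except with probability $2\delta^{\eta^2/16}$. Eventually, uniformly in $u$, this inequality and $G$ hold together with probability at least $\frac12$. Averaging over that event gives

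$$
(1-2r)\,Q^2(W_u\phi)\le\alpha e^{\sqrt{8\varepsilon}}.
$$

Take the supremum over $u$ and use $r\alpha\le\alpha\sqrt{L/k}\le2\Delta$. We obtain $\theta+(1-\eta)M\le\alpha+o(M)$. Since $\eta$ is arbitrary, $c\ge1$. □

### A.6 Proposition 3 (the remainder is necessary)

(a) This is a two-point version of the contamination argument of Khazem (2026). Fix $(x,y)$ and put $\pi=1-e^{-\varepsilon/2}$. Let $Q'$ be $(1-\pi)Q$ plus mass $\pi/2$ at each of $x$ and $y$. Then $Q'^2\psi\ge\pi^2\psi(x,y)/2$ and $Q'^m\ge\sqrt\delta\,Q^m$. Validity gives $\mathbb P_Q(\psi(x,y)>2\alpha/\pi^2)\le\sqrt\delta$. Integrate over $P$.

(b) We use the perturbation of Paninski (2008). Group the points in pairs. Give the two points of each pair masses $\theta(1\pm s)$, with signs $\sigma$, and call this law $Q_\sigma$. On the event $A=\{P\psi\ge1-s^2/8\}$,

$$
Q_\sigma^2\psi\ge\theta(1+s^2)-\theta(1+s)^2s^2/8>\alpha\quad\text{for every }\sigma .
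$$

Hence $A$ has probability at most $\delta$ under the uniform mixture $\bar Q$ of the laws $Q_\sigma^m$.

The density $d\bar Q/dQ^m$ is a product over pairs. A pair containing $n$ sample points contributes

$$
\Lambda=\tfrac12\Big[\prod_{i\le n}(1+s\xi_i)+\prod_{i\le n}(1-s\xi_i)\Big],
$$

where, given $n$, the $\xi_i$ are independent fair signs under $Q^m$. Given $n$, we have $\Lambda\ge(1-s^2)^{n/2}$, $\mathbb E\Lambda=1$ and $\operatorname{Var}\Lambda\le\binom n2s^4(1+s^2)^n$. The inequality $-\log t\le1-t+(t-1)^2/t$ then gives

$$
\mathbb E[-\log\Lambda\mid n]\le\binom n2s^4(3/2)^n.
$$

There are $1/(2\theta)$ pairs, each with $n\sim\mathrm{Bin}(m,2\theta)$. Therefore

$$
\mathrm{KL}(Q^m\,\|\,\bar Q)\le\tfrac94e^{m\theta}m^2\theta s^4\le7m^2\theta s^4 .
$$

By data processing, this divergence is at least $\mathbb P_Q(A)\,L-\log2$, which proves the claim. □
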